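# Approximation Schemes for the Ordered Gradual Covering Location Problem on Planar and Minor-Free Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we study the multi-facility Ordered Gradual Covering Location Problem (OGCLP) on networks that exclude a fixed minor, which include planar networks. The number of facilities is part of the input, the set of candidate sites is finite, and every customer may have its own non-increasing decay function. For every fixed $\varepsilon>0$ and all non-negative modeling vectors, we give a randomized polynomial-time algorithm that attains a $1-\varepsilon$ fraction of the optimum when ranks are relaxed by a factor $1-\varepsilon$. For a large class of vectors, including all non-negative non-decreasing ones, this is an approximation scheme for the unrelaxed objective. For vectors generated by a fixed, efficiently computable profile that is regular at zero, we obtain the exact approximation threshold, assuming NP $\ne$ RP. For real-valued vectors, which model obnoxious facilities and equity, we give a quasi-polynomial scheme with additive error. Under the randomized Gap Exponential Time Hypothesis, the exponent in the running time of the first scheme must depend on $\varepsilon$, even on paths.

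**Keywords:** Gradual Covering, Ordered Median Function, Network Location, Approximation Scheme

## 1 Introduction

The OGCLP of Berman, Kalcsics, Krass and Nickel [6] joins the gradual cover model [7] with the ordered median model [26]. Each customer receives a coverage that decays with the distance to the nearest facility. The coverage values are sorted, multiplied by rank-dependent weights, and added. The authors of [6] derive finite dominating sets and integer programs, but find that networks with 20 nodes can already be hard to solve. They close by asking for an effective exact or approximate algorithm for the model as a whole. Exact discretization has limited reach here, since the general ordered median problem has no finite dominating set of polynomial size even on paths [30].

Existing approximation methods cover parts of the model. For non-negative, non-decreasing weights the objective is submodular, and the greedy algorithm has ratio $1-1/e$ [25]. This is optimal on general networks [18]. We know of no better ratio for this class of weights on planar networks. For unordered objectives, local search gives approximation schemes for the $p$-median problem on minor-free networks [15] and for planar and geometric maximum coverage [12]; see [8] for recent work on geometric coverage. Those analyses add up the effects of local exchanges customer by customer, which sorting prevents. The constant-factor algorithms in [11] concern ordered median problems with monotone weights.

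An ordered objective can be replaced by $m=O(\log n)$ covering requirements at geometrically spaced ranks, as in [4, 11]. General methods for $m$ covering objectives, however, lose the factor $1-1/e$, and they either take time $n^{\Theta(m)}$ [13] or need many more facilities than objectives [32]. Our main step removes both obstacles on minor-free networks. We meet $m$ requirements up to an arbitrarily small weighted shortfall, in time polynomial in $2^m$ and the input length, for any number of facilities.

The paper is organized as follows. Notation and results are given in Sections 1.1 and 1.2. Section 2 decomposes families of balls into districts. Section 3 treats non-negative modeling weights and Section 4 real-valued ones. Section 5 contains the lower bounds, and Section 6 a summary.

### 1.1 Preliminaries

Let $G=(V,E)$ be a connected undirected graph with positive edge lengths and nodes $v_1,\dots,v_n$. Let $X$ be a finite set of candidate sites on the network, and let $1\le p\le |X|$. Node $v_i$ has a weight $w_i\ge0$ and a non-increasing decay function $f_i:[0,\infty)\to[0,1]$. Its coverage is
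$$c_i(x)=w_if_i(d(v_i,x)),\qquad c_i(S)=\max_{x\in S}c_i(x).$$
The values $c_i(x)$, $x\in X$, are part of the input. All data are rational, and $L$ denotes the input length. Facilities anywhere along the edges are discussed in Section 3.3.

In [6], the modeling weight $\lambda_k$ multiplies the $k$-th smallest coverage. We count from the other end. Let $c_{[1]}(S)\ge\dots\ge c_{[n]}(S)$ be the sorted coverage values, and put
$$\theta_k=\lambda_{n-k+1},\qquad \Lambda(k)=\theta_1+\dots+\theta_k,\qquad \Lambda(0)=0.$$
The OGCLP is to find
$$\mathrm{OPT}=\max\{g(S): S\subseteq X,\ |S|=p\},\qquad g(S)=\sum_{k=1}^n\theta_k\,c_{[k]}(S).$$
If $N_t(S)$ is the number of nodes with coverage at least $t$, then
$$g(S)=\int_0^\infty\Lambda(N_t(S))\,dt. \tag{1}$$
For $\lambda\ge0$, adding sites cannot decrease $g$, so it suffices to find sets of at most $p$ sites.

Throughout, $h\ge5$ is fixed and $G$ has no $K_h$ minor. Planar networks satisfy this with $h=5$. Constants and exponents may depend on $h$ and on the accuracy. A randomized algorithm *achieves* a guarantee if it meets it with probability at least $1/2$; repetition increases this probability.

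### 1.2 Main Results

For $0<\varepsilon<1$, define the *rank-relaxed* objective
$$g_\varepsilon(S)=\sum_{k=1}^n\theta_k\,c_{[\lceil(1-\varepsilon)k\rceil]}(S).$$
Where $g$ asks for the coverage level reached by $k$ customers, $g_\varepsilon$ asks for the level reached by $(1-\varepsilon)k$ customers.

**Theorem 1.1** *For fixed $h$ and $\varepsilon$, there is a randomized polynomial-time algorithm that, on $K_h$-minor-free networks and for every $\lambda\ge0$, finds $p$ sites $S$ achieving*
$$g_\varepsilon(S)\ge(1-\varepsilon)\,\mathrm{OPT}.$$

Neither the number of facilities nor the distances are relaxed. For many vectors the ranks need not be relaxed either. For $d\ge1$, call $\lambda\ge0$ *$d$-moderate* if $\theta_{k+1}\le d\,\Lambda(k)/k$ for $1\le k<n$.

**Corollary 1.1** *For fixed $h$ and $d$, the OGCLP with $d$-moderate modeling vectors has a randomized polynomial-time approximation scheme on $K_h$-minor-free networks.*

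Examples of moderate vectors are:

1. All non-negative, non-decreasing $\lambda$, including the $k$-cover objective ($d=1$).
2. All positive $\lambda$ whose entries differ by a factor of at most $d$, in any order.
3. The Gini weights $\theta_k=2k-1$, which favor the worst-covered customers ($d=3$).

To describe what is possible for other non-negative vectors, let a *profile* be a non-decreasing function $\varphi$ on $[0,1]$ with $\varphi(0)=0<\varphi(1)$. It defines a modeling vector for each $n$ by $\Lambda(k)=\varphi(k/n)$. We call $\varphi$ *regular* if these values are rational and computable in time polynomial in $n$, and if $\varphi(x)/x^d$ is non-increasing near zero for some $d>0$. Put
$$\rho(\varphi)=\lim_{\varepsilon\downarrow0}\ \inf_{x:\ \varphi(x)>0}\frac{\varphi((1-\varepsilon)x)}{\varphi(x)}.$$

**Theorem 1.2** *Let $\varphi$ be a regular profile. On $K_h$-minor-free networks, every approximation ratio below $\rho(\varphi)$ can be achieved in randomized polynomial time. Unless NP $=$ RP, no ratio above $\rho(\varphi)$ can be achieved in randomized polynomial time, even on planar networks. In particular, if NP $\neq$ RP, a randomized polynomial-time approximation scheme exists exactly when $\varphi$ is positive and continuous on $(0,1]$.*

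With weights of both signs the optimum can be zero or negative, so we use additive error. Let $c_{\max}=\max_{i,x}c_i(x)$.

**Theorem 1.3** *For fixed $h$ and $\varepsilon$, on $K_h$-minor-free networks, one can compute in expected time $L^{O(\log^5L)}$ a list of $p$-subsets of $X$ with the following property. For every $p$-subset $O\subseteq X$, some $S$ in the list satisfies*
$$\sum_{k=1}^n\big|c_{[k]}(S)-c_{[k]}(O)\big|\le\varepsilon\,n\,c_{\max}.$$
*Hence, for every $\lambda\in\mathbb R^n$, the best member of the list has $g(S)\ge \mathrm{OPT}-\varepsilon\,n\,c_{\max}\max_k|\lambda_k|$.*

## 2 Balls in Minor-Free Networks

A *ball* $b$ has a center $v_b\in V$ and a radius $r_b$. It contains the sites within distance $r_b$ of $v_b$, and is empty if $r_b<0$. Each set $\{x\in X:c_i(x)\ge t\}$ is a ball. Let $\mathcal B$ be a finite family of balls, with repetitions allowed. We write $A(x)$ for the set of balls containing $x$, and $A(S)=\bigcup_{x\in S}A(x)$.

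The next theorem splits a family of balls of bounded total weight into districts, each of which needs only a bounded number of facilities.

**Theorem 2.1** *For $0<\eta<1$ and $W\ge1$ there is an integer $R=R(h,\eta,W)\ge1$ with the following property. Let $\mu$ be a non-negative weight function on $\mathcal B$, and let $U\subseteq\mathcal B$ have $\mu(U)\le W$. In polynomial time one can find $Z\subseteq X$ with $|Z|\le2\eta p$, and disjoint districts $U_1,\dots,U_q\subseteq U\setminus A(Z)$ with $q\le|X|$, such that every $O\subseteq X$ with $|O|\le p$ has disjoint subsets $O_1,\dots,O_q$ of size at most $R$ satisfying*
$$\mu\Big(\big(A(O)\cap U\big)\setminus\Big(A(Z)\cup\bigcup_{a=1}^q\big(A(O_a)\cap U_a\big)\Big)\Big)\le\eta.$$

We first prove three lemmas, all by known techniques. The first contracts Voronoi cells, as in [10, 15]. The second is the sampling argument of Clarkson and Shor [14]. The third is a form of the shallow packing lemma [17].

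Two balls of a subfamily form a *private pair* if some site lies in both of them and in no other ball of the subfamily.

**Lemma 2.1** *There is an integer $\kappa=\kappa(h)$ such that:*

*(a) For every $Y\subseteq X$, one can compute in polynomial time a $K_h$-minor-free graph $\Gamma_Y$ on $Y$ in which the sites of $Y$ lying in any one ball form a connected (or empty) set.*

*(b) A family of $s$ balls has at most $\kappa s$ private pairs.*

**Proof**
Insert the sites as nodes; this creates no $K_h$ minor. Given nodes $u_a$ with offsets $r_a$, assign each node $z$ to the index $a$ minimizing $d(z,u_a)-r_a$, with ties going to the smallest index. If $z$ is assigned to $a$, so is every node on a shortest path from $z$ to $u_a$. Thus each non-empty cell is connected, and contracting the cells gives a $K_h$-minor-free graph $\Gamma$.

If a node $z$ on a shortest path from $x$ to $u_a$ is assigned to $a'$, then
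$$d(x,u_{a'})-r_{a'}\le d(x,z)+d(z,u_a)-r_a=d(x,u_a)-r_a. \tag{2}$$

(a) Use the sites of $Y$ with zero offsets. Each lies in its own cell. If a ball with center $v$ contains $y\in Y$, then by (2) a shortest path from $v$ to $y$ visits only cells of sites in that ball. It joins the cell of $y$ to the cell containing $v$, which proves connectivity.

(b) Use the centers of the $s$ balls, with their radii as offsets. Suppose $x$ lies in exactly $b$ and $b'$. It is assigned to one of them, say $b$. By (2), a shortest path from $x$ to $v_{b'}$ stays in the cells of $b$ and $b'$. So either these two cells are adjacent in $\Gamma$, or $v_{b'}$ lies in the cell of $b$. The first case accounts for $O_h(s)$ pairs, since $K_h$-minor-free graphs have linearly many edges [23]. The second accounts for at most $s$ pairs. □

**Lemma 2.2** *Let $\mathcal R$ be a family of $s$ balls and let $k>0$. Join two balls if they share a site that lies in at most $k$ balls of $\mathcal R$. Every subgraph of this graph with $s'$ nodes has at most $3\kappa ks'$ edges. Moreover, there are at most $1+2^{6\kappa k}s$ distinct sets $A(x)\cap\mathcal R$ of size at most $k$.*

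**Proof**
For $k<2$ there are no edges. Otherwise, sample each of the $s'$ balls independently with probability $1/k$. Each edge becomes a private pair of the sample with probability at least $k^{-2}(1-1/k)^{k-2}\ge1/(3k^2)$. The expected number of private pairs is at most $\kappa s'/k$. This gives the edge bound.

The balls can therefore be ordered so that each has at most $6\kappa k$ later neighbors. The sets to be counted are cliques, and each ball is the first member of at most $2^{6\kappa k}$ cliques. □

**Lemma 2.3** *For $K\ge1$ there is $C=C(h,K)$ with the following property. Let $\nu$ be a non-negative weight function on $\mathcal B$ of total weight at most $W$, and let $\delta>0$. If $Y\subseteq X$ satisfies $\nu(A(y))\le K\delta$ for all $y\in Y$, and $\nu(A(y)\triangle A(y'))>\delta$ for all distinct $y,y'\in Y$, then $|Y|\le C(1+W/\delta)$.*

**Proof**
If the sets $A(x)$ shatter $s$ balls, then all $\binom s2$ pairs are private. Their VC-dimension is thus at most $2\kappa+1$. By the $\varepsilon$-net theorem [20], there is $s_0=s_0(\kappa,K)$ such that, in any range space of at most this dimension, $s_0$ independent draws meet all ranges of probability at least $1/(2K)$, except with probability at most $1/8$. Choose $\beta$ so that a Poisson variable of mean $\beta K$ is at least $s_0$ with probability at least $7/8$.

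Independently for each ball $b$, draw a Poisson number of copies with mean $\beta\nu(b)/\delta$. Let $\mathcal R$ consist of the balls drawn. Call $y$ *good* if $|A(y)\cap\mathcal R|\le4\beta K$ and $\mathcal R$ meets every set $A(y)\setminus A(y')$ of weight greater than $\delta/2$.

The first condition fails with probability at most $1/4$, by Markov's inequality. For the second, pad $A(y)$ with a dummy element to total weight $K\delta$. The copies drawn from it then form a Poisson number, of mean $\beta K$, of independent draws. So this condition also fails with probability at most $1/4$.

Distinct good sites have distinct sets $A(y)\cap\mathcal R$, because one of their two set differences has weight greater than $\delta/2$. Taking expectations in Lemma 2.2 gives
$$|Y|/2\le1+2^{24\kappa\beta K}\,\beta W/\delta.\qquad\square$$

**Proof of Theorem 2.1**
Start with $Z_1=\emptyset$. While some site $x$ has $\mu((A(x)\cap U)\setminus A(Z_1))>W/(\eta p)$, add it to $Z_1$. At most $\eta p$ sites are added.

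Let $\nu$ be the restriction of $\mu$ to $U\setminus A(Z_1)$, and put $\delta=\eta/p$. Greedily choose a maximal $Y\subseteq X$ with $\nu(A(y)\triangle A(y'))>\delta$ for distinct members. Every site $x$ then has a representative $\pi(x)\in Y$ with $\nu(A(x)\triangle A(\pi(x)))\le\delta$. Lemma 2.3 with $K=W/\eta^2$ gives $|Y|\le C'p$, where $C'$ depends only on $h,\eta,W$.

Recursive use of the separator theorem [3] finds, in polynomial time, a set $Z_2$ of $O_h(|Y|/\sqrt R)$ nodes of $\Gamma_Y$ whose removal leaves components $Y_1,\dots,Y_q$ of size at most $R$ (see [12, Theorem 1]). Choose $R$ so that this bound is at most $\eta p$. Put
$$Z=Z_1\cup Z_2,\qquad U_a=(A(Y_a)\cap U)\setminus A(Z).$$
By Lemma 2.1(a), a ball outside $A(Z)$ meets at most one component. The districts are therefore disjoint.

Given $O$, choose for each $y\in\pi(O)$ one site $o_y\in O$ with $\pi(o_y)=y$. Let $O_a=\{o_y:y\in Y_a\cap\pi(O)\}$. The set $\Delta=\bigcup_{o\in O}\big(A(o)\triangle A(\pi(o))\big)$ has $\nu(\Delta)\le\eta$.

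Consider $o\in O$ and a ball $b\in A(o)\cap U$ outside $A(Z)\cup\Delta$. It contains $y=\pi(o)$, and hence also $o_y$. Since $b\notin A(Z)$, the site $y$ belongs to some $Y_a$. Thus $b\in A(O_a)\cap U_a$. □

## 3 Non-negative Modeling Weights

We first solve a problem with several covering requirements. Let $\mathcal B$ be partitioned into classes $\mathcal B_1,\dots,\mathcal B_m$. Class $j$ has an integer quota $k_j\ge1$ and a rational weight $\omega_j>0$, where $\sum_j\omega_j=1$. For $B\subseteq\mathcal B$ and $S\subseteq X$, define
$$\mu_j(B)=\frac{|B\cap\mathcal B_j|}{k_j},\qquad \mu(B)=\sum_j\omega_j\mu_j(B),\qquad F(S)=\sum_j\omega_j\min\{1,\mu_j(A(S))\}.$$

**Theorem 3.1** *Fix $h$ and $\varepsilon$. Suppose some set $O$ of at most $p$ sites meets all quotas, that is, $F(O)=1$. Then a randomized algorithm, running in time polynomial in $2^m$ and the input length, finds at most $p$ sites $S$ achieving $F(S)\ge1-\varepsilon$.*

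There are two difficulties. First, $\mu(\mathcal B)$ is not bounded, so Theorem 2.1 applies only to a part $U$ of the balls. We enlarge $U$ whenever the part left out causes trouble. Second, a dynamic program cannot record $m$ coverage counts accurately with $2^{O(m)}$ states. We record only the large contributions of districts, and control the small ones by visiting the districts in random order.

### 3.1 An Algorithm for the Quota Problem

Fix $\eta\le\varepsilon/18$ with $1/\eta$ an integer, and put $W=2/\eta^3$. Write $\boldsymbol\mu(B)=(\mu_j(B))_{j\le m}$. On $\mathbb R^m$ we use the inner product $\langle x,y\rangle=\sum_j\omega_jx_jy_j$ and its norm. Inequalities, minima and positive parts of vectors are taken componentwise, and $\mathbf 1$ is the all-ones vector. Note that $\|\mathbf 1\|=1$. Let
$$\mathcal G=\{0,\eta^7,2\eta^7,\dots,1\}^m.$$

A *pass* takes a set $U\subseteq\mathcal B$ with $\mu(U)\le W$ and performs four steps.

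**Step 1.** Compute $Z$ and the districts of Theorem 2.1. Add between $p$ and $p+1/\eta$ empty districts, so that the total number $s$ of districts is a multiple of $1/\eta$. Put $\mathcal B^{\rm out}=\mathcal B\setminus(U\cup A(Z))$. Draw a uniformly random ordering $\sigma$ of the districts.

**Step 2.** A *partial solution* is a pair $(S,Q)$ of sites $S$ and claimed balls $Q\subseteq A(S)\setminus A(Z)$. To *extend* it in district $a$ by a set $I\subseteq X$ with $|I|\le R$, add $I$ to $S$. Then go through the balls of
$$\big(A(I)\cap(U_a\cup\mathcal B^{\rm out})\big)\setminus Q$$
in a fixed order, adding each to $Q$ unless $Q$ already meets the quota of its class. We start from $(\emptyset,\emptyset)$, so $\boldsymbol\mu(Q)\le\mathbf 1$ always holds.

**Step 3.** For $t=0,\dots,t^*$, where $t^*=(1-\eta)s$, build a table indexed by the pairs
$$(u,r)\in\{0,\dots,p\}\times\big(\mathcal G+\tfrac ts\,\mathcal G\big).$$
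All entries of table $0$ are $(\emptyset,\emptyset)$. For $t\ge1$, form all extensions in district $\sigma(t)$ of all entries of table $t-1$. Among those with $|S|\le u$, store at $(u,r)$ one minimizing $\|(r-\boldsymbol\mu(Q))^+\|$, breaking ties by a fixed rule.

**Step 4.** For each entry $(S,Q)$ of the last table, take $S\cup Z$. While more than $p$ sites remain, delete one whose removal decreases $F$ least. Output the best resulting set.

For the analysis, fix $T\subseteq A(O)$ containing exactly $k_j$ balls of each class $j$. Then $\boldsymbol\mu(T)=\mathbf 1$.

**Lemma 3.1** *With probability at least $\eta^3/2$, a pass outputs a set with $F\ge1-18\eta$ or stores an entry $(S,Q)$ with $\mu((T\cap Q)\setminus U)\ge\eta^3/2$.*

The proof uses a quadratic potential in the manner of Blackwell [9]; see [2] for related random-order arguments.

**Proof**
*Dividing $O$ among the districts.* Take $O_1,\dots,O_q$ from Theorem 2.1, and give each remaining site of $O$ its own added district. This partitions $O$ into possibly empty sets $O_1,\dots,O_s$ of size at most $R$.

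Assign each ball of $T\cap\mathcal B^{\rm out}$ to one index $a$ for which it belongs to $A(O_a)$. Let $T_a$ consist of the balls assigned to $a$ together with $T\cap A(O_a)\cap U_a$. Put $T_0=T\cap A(Z)$. The sets $T_0,T_1,\dots,T_s$ are disjoint subsets of $T$, and by Theorem 2.1 their total weight is at least $1-\eta$.

For $a\ge1$, call $\mu_j(T_a)$ *large* if it is at least $\eta^6$, and *small* otherwise. Define two vectors for each district:

- $\alpha_a$ keeps the large entries, rounded down to multiples of $\eta^7$, and is zero elsewhere.
- $\beta_a$ keeps the small entries and is zero elsewhere. Within each class, these entries are scaled by a common factor so that their sum over $a$ is rounded down to a multiple of $\eta^7$.

Then $\alpha_a+\beta_a\le\boldsymbol\mu(T_a)$. A class has at most $\eta^{-6}$ large entries, so it loses at most $2\eta$ in total. Hence $\alpha=\sum_a\alpha_a$ and $\beta=\sum_a\beta_a$ lie in $\mathcal G$ and satisfy
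$$\boldsymbol\mu(T_0)+\alpha+\beta\le\mathbf 1,\qquad \langle\mathbf 1,\boldsymbol\mu(T_0)+\alpha+\beta\rangle\ge1-3\eta,\qquad \sum_a\|\beta_a\|^2\le\eta^6. \tag{3}$$

*Following one entry of each table.* Put
$$u_t=\sum_{l\le t}|O_{\sigma(l)}|,\qquad r_t=\sum_{l\le t}\alpha_{\sigma(l)}+\frac ts\,\beta.$$
Let $(S_t,Q_t)$ be the entry of table $t$ at $(u_t,r_t)$, and let $D_t=(r_t-\boldsymbol\mu(Q_t))^+$. These objects depend only on $\sigma(1),\dots,\sigma(t)$. Also $D_0=0$ and $0\le D_t\le r_t\le\mathbf 1$.

Fix $t<t^*$ and write
$$a=\sigma(t+1),\qquad e=\beta/s-\beta_a,\qquad z=\boldsymbol\mu(T_a\cap Q_t).$$
The extension of $(S_t,Q_t)$ by $O_a$ is a candidate for the entry at $(u_{t+1},r_{t+1})$. It is offered every ball of $T_a\setminus Q_t$, so its claimed set $Q'$ satisfies
$$\boldsymbol\mu(Q')\ge\min\{\mathbf 1,\ \boldsymbol\mu(Q_t)+\alpha_a+\beta_a-z\}.$$
Since $r_{t+1}\le\mathbf 1$, we get $(r_{t+1}-\boldsymbol\mu(Q'))^+\le(D_t+e+z)^+$. The stored entry is at least as good as this candidate. Using $0\le z,D_t\le\mathbf 1$, we obtain
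$$\|D_{t+1}\|^2\le\|D_t+e+z\|^2\le\|D_t\|^2+2\langle D_t,e\rangle+2\|e\|^2+4\langle\mathbf 1,z\rangle. \tag{4}$$

*Bounding the three error terms.* Given $\sigma(1),\dots,\sigma(t)$, the index $a$ is uniform among $s-t\ge\eta s$ districts. The conditional mean of $e$ is therefore $\Delta_t/(s-t)$, where
$$\Delta_t=\sum_{l\le t}\beta_{\sigma(l)}-\frac ts\,\beta.$$
The indicators of being among the first $t$ districts have variance at most one and non-positive covariances. As all $\beta_a\ge0$, (3) gives $\mathbb E\|\Delta_t\|^2\le\eta^6$. Together with $\|D_t\|\le1$, this yields
$$\mathbb E\langle D_t,e\rangle\le\frac{\eta^3}{\eta s}=\frac{\eta^2}{s}.$$
Unconditionally, $a$ is uniform among all districts, so $\mathbb E\|e\|^2\le\eta^6/s$.

Let $M\in[0,1]$ be the largest value of $\mu((T\cap Q)\setminus U)$ over all entries stored in the pass. The set $Q_t$ contains no ball of an unvisited district. Hence the sets $T_a\cap Q_t$, for unvisited $a$, are disjoint subsets of $(T\cap Q_t)\setminus U$. It follows that
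$$\mathbb E\langle\mathbf 1,z\rangle\le\frac{\mathbb EM}{\eta s}.$$
Summing (4) over $t<t^*$ now gives
$$\mathbb E\|D_{t^*}\|^2\le2\eta^2+2\eta^6+4\,\mathbb EM/\eta. \tag{5}$$

*The two alternatives.* If $\mathbb EM\ge\eta^3$, then $M\ge\eta^3/2$ with probability at least $\eta^3/2$, and we are done.

Otherwise, (5) gives $\mathbb E\|D_{t^*}\|\le3\eta$. As $T_0$ and $Q_{t^*}$ are disjoint,
$$\boldsymbol\mu(A(S_{t^*}\cup Z))\ge\boldsymbol\mu(T_0)+r_{t^*}-D_{t^*}.$$
The right-hand side is at most $\mathbf 1$, and $\mathbb E\,r_{t^*}=(1-\eta)(\alpha+\beta)$. By (3),
$$\mathbb E\,F(S_{t^*}\cup Z)\ge1-3\eta-\eta-3\eta=1-7\eta.$$

The function $F$ is monotone and submodular, with $F(\emptyset)=0$. The losses from deleting single sites of a set therefore sum to at most its value. So the best deletion from a set of $u$ sites retains a fraction at least $(u-1)/u$. Since $|S_{t^*}\cup Z|\le(1+2\eta)p$, Step 4 retains a fraction at least $1-2\eta$.

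The output thus has expected value at least $1-9\eta$. Since $F\le1$, Markov's inequality shows that its value is at least $1-18\eta$ with probability at least $1/2$. □

**Proof of Theorem 3.1**
We enlarge $U$ recursively. A related device is used by Badanidiyuru, Kleinberg and Lee [5].

Choose a constant $J$ with $(1-\eta^3/2)^J\le1/(2W+2)$. Start with $U=\emptyset$ at depth $0$. Each call runs $J$ independent passes on its set $U$. If its depth is less than $W$, it makes a recursive call on $U\cup Q$ for every stored entry $(S,Q)$. We return the best output of all passes.

Since $\mu(Q)\le1$, a call at depth $l$ has $\mu(U)\le l\le W$, as required. Call it *advanced* if $\mu(T\cap U)\ge l\eta^3/2$. The first call is advanced. By Lemma 3.1, except with probability at most $1/(2W+2)$, an advanced call outputs a set with $F\ge1-\varepsilon$ or stores an entry of the second kind. At depth less than $W$, such an entry creates an advanced child. At depth $W$ no such entry exists, since then $\mu(T\cap U)=1$. Following one chain of advanced calls shows that the algorithm succeeds with probability at least $1/2$.

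A table has at most $(p+1)(1+\eta^{-7})^{2m}$ entries, and each entry has at most $(|X|+1)^R$ extensions. The recursion has constant depth. This gives the stated running time. □

### 3.2 From Quotas to the Ordered Objective

**Proof of Theorem 1.1**
Let $O$ be optimal, assume $\mathrm{OPT}>0$, and now put $\eta=\varepsilon/2$. Set $k_1=1$ and $k_{j+1}=\lceil(1+\eta)k_j\rceil$. Let $m=O(\eta^{-1}\log 2n)$ be the last index with $k_m\le n$.

Block $j$ consists of the ranks $k\le n$ with $k_j\le k<k_{j+1}$. Each of them satisfies $k<(1+\eta)k_j$. Let $\Theta_j$ be the sum of the $\theta_k$ in block $j$. Then
$$P:=\sum_j\Theta_j\,c_{[k_j]}(O)\ge\mathrm{OPT}.$$

The largest term of this sum has the form $\Theta_jc_i(x)$ and is at least $P/m$. So one of the polynomially many numbers $2^l\Theta_jc_i(x)$, with $0\le l\le\log_2m$, is a number $P'$ satisfying $P/2<P'\le P$. Put
$$\xi=\eta P'/m,\qquad a_j=\big\lfloor\Theta_j\,c_{[k_j]}(O)/\xi\big\rfloor.$$
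Then $\sum_ja_j\le2m/\eta$ and $\xi\sum_ja_j\ge(1-\eta)P$. At most $2^{m+2m/\eta}$ non-negative integer vectors obey the first bound, which is polynomially many. We try all choices of $P'$ and all such non-zero vectors.

For each $j$ with $a_j,\Theta_j>0$, set $t_j=a_j\xi/\Theta_j$ and create a class consisting of the $n$ balls $\{x:c_i(x)\ge t_j\}$. Give it quota $k_j$ and weight $\omega_j$ proportional to $a_j$. Apply Theorem 3.1 with accuracy $\eta^2$, which takes polynomial time because $m=O(\log 2n)$. Among all sets found, return the one with largest $g_\varepsilon$.

For the correct choice, $t_j\le c_{[k_j]}(O)$, so $O$ meets all quotas. With probability at least $1/2$ we obtain $S$ with $F(S)\ge1-\eta^2$. The classes with $\mu_j(A(S))\ge1-\eta$ then have total weight at least $1-\eta$. For such a class and each rank $k$ in its block,
$$N_{t_j}(S)\ge(1-\eta)k_j\ge(1-\varepsilon)(1+\eta)k_j\ge(1-\varepsilon)k.$$
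Hence $c_{[\lceil(1-\varepsilon)k\rceil]}(S)\ge t_j$, and the block contributes at least $\Theta_jt_j=a_j\xi$ to $g_\varepsilon(S)$. Therefore
$$g_\varepsilon(S)\ge(1-\eta)\,\xi\sum_ja_j\ge(1-\eta)^2P\ge(1-\varepsilon)\,\mathrm{OPT}.\qquad\square$$

**Lemma 3.2** *For non-zero $\lambda\ge0$ and every $S$,*
$$g(S)\ge g_\varepsilon(S)\cdot\min_{k:\ \Lambda(k)>0}\frac{\Lambda(\lceil(1-\varepsilon)k\rceil)}{\Lambda(k)}.$$

**Proof**
Let $K_t$ be the largest $k\in\{0,\dots,n\}$ with $\lceil(1-\varepsilon)k\rceil\le N_t(S)$. Then $g_\varepsilon(S)=\int_0^\infty\Lambda(K_t)\,dt$, and $\Lambda(N_t(S))\ge\Lambda(\lceil(1-\varepsilon)K_t\rceil)$. The claim follows from (1). □

**Proof of Corollary 1.1**
For a $d$-moderate vector,
$$\Lambda(k+1)\le(1+d/k)\Lambda(k)\le(1+1/k)^d\Lambda(k).$$
Thus $\Lambda(k)/k^d$ is non-increasing, and the minimum in Lemma 3.2 is at least $(1-\varepsilon)^d$. Theorem 1.1 gives $g(S)\ge(1-\varepsilon)^{d+1}\mathrm{OPT}$. □

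### 3.3 Facilities Along the Edges and the Conditional Case

The next result covers the linear, stepwise and piecewise linear decay functions of [6].

**Corollary 3.1** *Suppose that all $f_i$ are non-increasing, left-continuous and piecewise linear, with explicitly given rational pieces. Then Theorem 1.1 and Corollary 1.1 also hold when facilities may be placed anywhere on the network.*

**Proof**
Assume $\mathrm{OPT}>0$, and let $k_0$ be the first index with $\theta_{k_0}>0$. Cut the edges wherever some $d(v_i,\cdot)$ changes slope or equals a breakpoint of $f_i$. On each resulting open segment, every $c_i$ is linear and non-negative. It is therefore either positive throughout or zero throughout.

Let $X_0$ consist of the nodes, the cut points and the midpoints of the segments. Let $t_0$ be the smallest positive coverage value on $X_0$. An optimal solution gives positive coverage to at least $k_0$ nodes, and so do some at most $p$ points of $X_0$. Thus $\mathrm{OPT}\ge t_0\theta_{k_0}$.

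Put $t_1=\varepsilon t_0\theta_{k_0}/\Lambda(n)$, and consider the polynomially many levels $t_1(1+\varepsilon)^l\le\max_iw_i$, $l\ge0$. For each level $t$, the set $\{x:c_i(x)\ge t\}$ is a closed ball, with at most two boundary points on each edge. Let $X$ consist of $X_0$ and all these boundary points, padded to at least $p$ points.

Every facility can be moved to a neighboring point of $X$ without leaving any of the balls. A coverage value $c$ then remains at least $c/(1+\varepsilon)-t_1$. Hence the optimum over $X$ is at least $(1-2\varepsilon)\mathrm{OPT}$. It remains to apply the discrete results, with $\varepsilon/3$ in place of $\varepsilon$ throughout. □

A set $C$ of existing facilities needs no separate treatment. We replace $f_i(t)$ by $f_i(\min\{t,d(v_i,C)\})$, which is again non-increasing.

## 4 Real-valued Modeling Weights

When some weights are negative, as in the anti-cover and equity objectives of [6], opening the extra sites $Z$ may be harmful. We therefore separate the balls instead of the sites. The recursion follows the pattern of the quasi-polynomial schemes in [1, 29], but must control coverage from both sides.

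**Lemma 4.1** *Let $Y\subseteq X$, and let $B$ be a family of $s\ge2$ balls, each containing a site of $Y$. Let $H$ be the graph joining two balls if they share a site of $Y$. In expected polynomial time one can partition $B$ into $D,B^1,B^2$ such that $|B^1|,|B^2|\le2s/3$, no edge joins $B^1$ to $B^2$, and $|D|=O_h(\sqrt{|E(H)|}\log s)$.*

**Proof**
Korhonen and Lokshtanov [21] find such a partition in randomized polynomial time for every graph that excludes a fixed induced minor. The output can be checked, so their algorithm can be repeated until it succeeds. Following Lee [22], we show that $H$ excludes $K_h$ with every edge subdivided once.

Suppose $H$ has this induced minor. For each branch set, take all sites of $Y$ lying in its balls. By Lemma 2.1(a), these sets of sites are connected in $\Gamma_Y$. Two of them intersect exactly when the branch sets are adjacent. We obtain $h$ disjoint connected sets and, for each pair of them, a connected set that meets both and is disjoint from all the other sets. This gives a $K_h$ minor in $\Gamma_Y$, a contradiction. □

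**Proof of Theorem 1.3**
Assume $c_{\max}>0$, and put $K=\lceil2/\varepsilon\rceil$. For $1\le j\le K$, let $\mathcal B_j$ consist of the $n$ balls $\{x:c_i(x)\ge jc_{\max}/K\}$. The whole family $\mathcal B$ has $M=Kn$ members. For $B\subseteq\mathcal B$, define the count vector
$$\nu_B(S)=\big(|A(S)\cap B\cap\mathcal B_j|\big)_{j\le K}.$$

Round all coverage values down to multiples of $c_{\max}/K$. The $\ell_1$ distance between the rounded sorted vectors of $S$ and $O$ is exactly $(c_{\max}/K)\|\nu_{\mathcal B}(S)-\nu_{\mathcal B}(O)\|_1$. Undoing the rounding changes this distance by at most $nc_{\max}/K\le\varepsilon nc_{\max}/2$. It therefore suffices to match every count vector within $\varepsilon M/2$.

Let $0<\tau\le1/2$, to be chosen below. For $X'\subseteq X$ and $B\subseteq\mathcal B$ we construct a list $\mathcal L(X',B)$ of subsets of $X'$. If $B=\emptyset$, it contains one subset of each cardinality. Otherwise we do the following for each $I\subseteq X'$ with $|I|\le1/\tau$.

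1. Let $Y$ consist of the sites of $X'\setminus I$ that lie in at most $\tau|B|$ balls of $B\setminus A(I)$. Put $B_I=(B\cap A(Y))\setminus A(I)$.
2. Apply Lemma 4.1 to $Y$ and $B_I$. By Lemma 2.2, the graph has at most $3\kappa\tau|B|^2$ edges. We obtain $|B^1|,|B^2|\le2|B|/3$ and $|D|=O_h(\sqrt\tau\,|B|\log M)$. If $|B_I|\le1$, take $B^1=B_I$ and $D=B^2=\emptyset$ instead. The size bound still holds, because $B_I\ne\emptyset$ implies $|B|\ge1/\tau\ge2$.
3. Let $X^1$ consist of the sites of $Y$ lying in a ball of $B^1$, and put $X^2=Y\setminus X^1$. Form all sets $I\cup S^1\cup S^2$ with $S^l\in\mathcal L(X^l,B^l)$ for $l=1,2$.

Of all the sets formed, retain one for each value of $(|S|,\nu_B(S))$.

No site of $X^1$ lies in a ball of $B^2$, and no site of $X^2$ lies in a ball of $B^1$. For all $S^1\subseteq X^1$ and $S^2\subseteq X^2$ we thus have
$$\nu_B(I\cup S^1\cup S^2)=\nu_B(I)+\nu_{B^1}(S^1)+\nu_{B^2}(S^2)+\nu_D(S^1\cup S^2). \tag{6}$$

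Consider any $O\subseteq X'$. Build $I\subseteq O$ by adding sites as long as one covers more than $\tau|B|$ new balls of $B$. Then $|I|\le1/\tau$ and $O\setminus I\subseteq Y$. Recursively replace $O\cap X^1$ and $O\cap X^2$ by list members of the same cardinalities. By (6), the $\ell_1$ error in the count vector is at most $|D|$ plus the two recursive errors. Passing to the retained set changes neither the cardinality nor the count vector.

The recursion has depth $O(\log M)$, and the families of balls used for $O$ at any one depth are disjoint. The total error for $\mathcal L(X,\mathcal B)$ is therefore $O_h(\sqrt\tau\,M\log^2M)$. This is at most $\varepsilon M/2$ for a choice with $1/\tau=O_h(\varepsilon^{-2}\log^4M)$. We output the members of $\mathcal L(X,\mathcal B)$ of cardinality $p$.

Each list has at most $(|X|+1)(n+1)^K$ members, and each call makes at most $2(|X|+1)^{1/\tau}$ recursive calls. The expected time is thus $L^{O(\log^5L)}$. □

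## 5 Limits of Approximation

The restriction on the network cannot be dropped from Theorem 1.1. For $\lambda=(1,\dots,1)$, the OGCLP on general networks contains maximum coverage, for which every constant ratio above $1-1/e$ is NP-hard [18]. We next show that the rank relaxation cannot be dropped either.

**Proof of Theorem 1.2**
The minimum in Lemma 3.2 is at least the infimum in the definition of $\rho(\varphi)$. Together with Theorem 1.1, this gives every ratio below $\rho(\varphi)$.

Now let $\rho(\varphi)<\rho'<1$. There are $\varepsilon_l\to0$ and $x_l\in(0,1]$ with $\varphi((1-\varepsilon_l)x_l)<\rho'\varphi(x_l)$. Near zero, regularity gives $\varphi((1-\varepsilon)x)\ge(1-\varepsilon)^d\varphi(x)$. So, after passing to a subsequence, $x_l\to x^*>0$.

Take an instance of the dominating set problem on a connected planar graph with $n_0$ nodes and budget $p$. This problem is NP-complete [19]. If $x^*=1$, put $k=n=n_0$. Otherwise choose $n\in\{\lceil n_0/x^*\rceil,\lceil n_0/x^*\rceil+1\}$ such that $nx^*$ is not an integer, and put $k=\lceil nx^*\rceil$. For large $l$ we have $(k-1)/n\le(1-\varepsilon_l)x_l$ and $x_l\le k/n$. Hence
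$$\Lambda(k-1)<\rho'\Lambda(k),\qquad n_0\le k\le n=O(n_0).$$
A pair $(n,k)$ with these properties can be found by search in polynomial time.

Use the nodes of the graph as sites, with unit edge lengths, unit weights and all-or-nothing coverage at radius one. Attach $n-n_0$ pendant nodes. Give $k-n_0$ of them weight one and a radius so large that they are always covered. Give the others weight zero.

A dominating set of size $p$ has value $\Lambda(k)$, and every other solution has value at most $\Lambda(k-1)$. An algorithm with ratio $\rho'$ would therefore place the dominating set problem in RP.

Finally, if $\varphi$ is positive and continuous on $(0,1]$, then regularity near zero and uniform continuity elsewhere give $\rho(\varphi)=1$. A zero or a jump in $(0,1]$ gives $\rho(\varphi)<1$. □

For example, $\alpha$ times the mean coverage plus $1-\alpha$ times the smallest coverage has threshold exactly $\alpha$.

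Our last result concerns the running time. The randomized Gap Exponential Time Hypothesis (Gap-ETH) [16, 24] asserts that, for some constant gap, distinguishing satisfiable sparse 3-CNF formulas from those in which every assignment violates a constant fraction of the clauses takes randomized exponential time.

The linear-size gap-preserving reductions to bounded three-dimensional matching [27, 28] give the following consequence. For some $\delta>0$, no randomized algorithm with running time $O(2^{\delta m})$ can, given $O(m)$ triples in $\{1,\dots,m\}$, distinguish between these cases:

- some $m/3$ triples cover all elements;
- every choice of $m/3$ triples misses at least $\delta m$ elements.

**Theorem 5.1** *Under randomized Gap-ETH, the OGCLP has no randomized approximation scheme with running time $\psi(\varepsilon)L^C$, for any function $\psi$ and constant $C$. This holds even on paths, with all-or-nothing coverage and non-negative, non-decreasing $\lambda$.*

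**Proof**
Fix a small $\zeta>0$ with $1/\zeta$ an integer. Put
$$n_1=1/\zeta,\qquad n_{j+1}=\lceil(1+\zeta)n_j\rceil,\qquad k_j=n_1+\dots+n_j.$$
Then $n_{j+1}\le(1+2\zeta)n_j$ and $k_j\le2n_j/\zeta$. Let $e_j=1/n_j-1/n_{j+1}$ for $j<m$, and $e_m=1/n_m$. We have $e_j\ge\zeta/(2n_j)$ and $\sum_{j\ge i}e_j=1/n_i$.

Create one site for each triple. For each element $i$ of the triple, create $n_i$ nodes of weight $\sum_{j\ge i}2e_j\sqrt{k_j}$ that can be covered only from this site. These groups can be placed far apart on a path. Let $p=m/3$ and $\Lambda(k)=\sqrt k$, so that $\lambda$ is increasing.

Suppose element $i$ occurs in $z_i$ of the selected triples, and put $N_j=\sum_{i\le j}z_in_i$. Then $\sum_je_jN_j=\sum_iz_i=m$, and likewise $\sum_je_jk_j=m$. With $y_j=\sqrt{k_j}-\sqrt{N_j}$, formula (1) gives
$$g(S)=\sum_j2e_j\sqrt{k_jN_j}=2m-\sum_je_jy_j^2.$$
An exact cover therefore has value $2m$.

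Set $k_0=y_0=e_0=0$. If $z_j=0$, then
$$y_j-y_{j-1}=\sqrt{k_j}-\sqrt{k_{j-1}}\ge\frac{n_j}{2\sqrt{k_j}},$$
and consequently
$$e_jy_j^2+e_{j-1}y_{j-1}^2\ge\frac{\zeta}{2n_j}\cdot\frac{n_j^2}{8k_j}\ge\frac{\zeta^2}{32}.$$
Each term is counted at most twice. In the second case, every solution thus has value at most $2m-\delta\zeta^2m/64$.

The relative gap depends only on $\delta$ and $\zeta$. Rounding the node weights and modeling weights down to a sufficiently fine common grid preserves half of this gap and the monotonicity of $\lambda$, and needs only polynomially many bits. The instance has length $2^{O(\zeta m)}m^{O(1)}$, with an absolute constant in the exponent. For $\zeta$ small enough in terms of $C$ and $\delta$, the assumed scheme would distinguish the two cases in time $O(2^{\delta m})$. □

## 6 Summary

We have given approximation algorithms for the multi-facility OGCLP on planar and minor-free networks. With non-negative modeling weights, an arbitrarily small loss in value and in rank suffices for randomized polynomial time. For moderate vectors the loss in rank can be removed, and for regular profiles the resulting ratio is best possible unless NP $=$ RP. With arbitrary real weights and a finite set of sites, a single list computed in quasi-polynomial time serves all modeling vectors up to an additive error.

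The exponents in our running times are large, so the algorithms settle approximability but are not practical as they stand. The guarantees concern coverage, and do not give ratio bounds for the distance form of the ordered median objective. It remains open whether Theorem 1.1 can be derandomized and whether Theorem 1.3 can be achieved in polynomial time.
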